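# How Local Can the Queries Be in Learning with Tree-structured Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

A boolean function that obeys a known determination tree can be learned from random examples and membership queries, but the queries may look nothing like the examples. This paper asks how close to the examples they can be kept. For trees with $n$ leaves and constant fan-in $k$, we identify an exponent $\beta_k>0$ with the following two properties for every $\gamma>0$. Queries within Hamming distance $O(n/(\log n)^{\beta_k-\gamma})$ of the examples suffice for distribution-free learning in polynomial time, if the hypothesis need not obey the tree. Distance $O(n/(\log n)^{\beta_k+\gamma})$ does not suffice, unless juntas can be learned from uniform examples in polynomial time with an exponent independent of their size. We prove that $\beta_2=1$, $\beta_3=\log_2(3/2)$, and $\beta_k=\Theta(1/\log k)$.

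## 1 Introduction

Russell proposed giving a learner its prior knowledge as a tree that records which attributes determine which others (Russell, 1989). Tadepalli's algorithm Learn-Tree learns any function that obeys such a tree in polynomial time, using random examples and membership queries (Tadepalli, 1993). He also observed that the problem is cryptographically hard without the queries.

Learn-Tree builds its queries by splicing examples together and setting whole subtrees to zero. A query can therefore differ from every example in all $n$ attributes. This matters when the teacher is a person, since people may be unable to classify inputs far from those that occur naturally (Baum and Lang, 1992). The model of *local* queries addresses the difficulty by requiring each query to lie within a given Hamming distance, the *radius*, of a training example (Awasthi et al., 2013).

This paper determines how far the radius of Tadepalli's result can be reduced. The answer is governed by an exponent $\beta_k$, which measures how well a read-once formula of fan-in $k$ can imitate a majority vote. For binary trees, we give a polynomial-time algorithm with radius $O(n\log\log n/\log n)$, and show that radius $o(n/\log n)$ is impossible. For fan-in 3, which Tadepalli used in his experiments, the corresponding bounds are
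$$O\big(n(\log\log n/\log n)^{\beta_3}\big)\quad\text{and}\quad o\big(n/(\log n)^{\beta_3}\big),\qquad \beta_3=0.5849\ldots$$
For every larger constant fan-in, the two exponents of $\log n$ also match.

The algorithm works for every tree and every distribution, but its hypothesis need not obey the tree. The lower bound applies to all polynomial-time learners. It assumes that functions of a few relevant variables are hard to learn from uniform examples (Assumption 5). For fan-in 2 and 3, we also prove without any assumption that polynomially many queries need radius $\Omega(n/(\log n)^{\beta_k})$ to verify even one of the distinguishing assignments on which Learn-Tree relies. The paper ends with related work and open problems.

## 2 Tree-structured Bias and Robustness

Throughout, $k\ge2$ is a constant, and hidden constants may depend on it. Logarithms are to base 2 unless marked otherwise.

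A *determination tree* $T$ has $n$ leaves, which are the boolean input attributes. Each internal node has between 2 and $k$ children. We write $L(v)$ for the set of leaves in the subtree rooted at $v$.

**Definition 1** *A function $F$ **obeys** $T$ if each internal node can be given a boolean function of its children, called its gate, so that the root computes $F$.*

We fix such gates for the target and let $A_v(x)$ denote the value of node $v$ under the assignment $x$. For a set $C$ of leaves, $x+y_C$ is the result of overwriting $x$ with $y$ on $C$. Repeated overwriting is read from left to right.

A *$k$-formula* is a formula in which each variable occurs once and each gate is an arbitrary boolean function of at most $k$ inputs. Let $\mathbf 0$ and $\mathbf 1$ denote the two constant assignments.

**Definition 2** *Let $G$ be a $k$-formula with $G(\mathbf 0)\ne G(\mathbf 1)$. Its **robustness** is the least $R$ such that flipping some $R$ bits of $\mathbf 0$, or some $R$ bits of $\mathbf 1$, changes the value of $G$. The exponent $\beta_k$ is the infimum of $\frac{\log N}{\log R}-1$ over all $k$-formulas with $N$ variables and robustness $R\ge2$.*

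Thus a $k$-formula with $N$ variables has robustness at most $N^{1/(1+\beta_k)}$.

For example, Tadepalli's function OR-OF-ANDS, $(B_1\wedge B_2)\vee(B_3\wedge B_4)$, has four variables and robustness 2. Hence $\beta_k\le1$ for all $k$. The majority of $2j-1$ variables has robustness $j$. Hence $\beta_3\le\log(3/2)$, and $\beta_k\le1/\log\lceil k/2\rceil$ for $k\ge4$.

**Theorem 3** *$\beta_2=1$ and $\beta_3=\log(3/2)$. For $k\ge4$,*
$$\log_k(4/3)\le\beta_k\le 1/\log\lceil k/2\rceil .$$

**Proof:** Only the lower bounds remain. Let $\beta$ be the claimed lower bound and put $\theta=(1+\beta)/2\le 1$.

Call a node of a $k$-formula *active* if its values at $\mathbf 0$ and $\mathbf 1$ differ. For an active node $v$, let $a_v$ and $b_v$ be the fewest flips that change its value, starting from $\mathbf 0$ and from $\mathbf 1$ respectively. It suffices to show that $v$ has at least $(a_vb_v)^\theta$ variables in its subtree. This is true of a variable, and we proceed by induction.

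Let the active children of $v$ be $1,\dots,j$, and put $x_i=a_i/a_v$ and $y_i=b_i/b_v$. Take any $I\subseteq\{1,\dots,j\}$. Give the children in $I$ their values at $\mathbf 1$, and all other children their values at $\mathbf 0$. The resulting value of $v$ differs either from its value at $\mathbf 0$ or from its value at $\mathbf 1$. Therefore,
$$\text{for every } I,\qquad \sum_{i\in I}x_i\ge1\quad\text{or}\quad\sum_{i\notin I}y_i\ge1. \tag{1}$$
We complete the induction by showing that, for at most $k$ pairs of nonnegative numbers, (1) implies
$$\sum_i(x_iy_i)^\theta\ge1. \tag{2}$$

*Suppose $k\le3$.* Let $g(I)=1$ if $\sum_{i\in I}x_i\ge1$, and $g(I)=0$ otherwise. This is a nonconstant monotone function of at most three variables. So it is either a read-once AND/OR formula or the majority of three.

For a read-once AND/OR formula, let $X$ be the least $x$-weight of a true set, and $Y$ the least $y$-weight of the complement of a false set. At an AND gate,
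$$XY=(X_1+X_2)\min(Y_1,Y_2)\le X_1Y_1+X_2Y_2,$$
and OR gates are symmetric. Hence $XY\le\sum_i x_iy_i$. For $g$ we have $X,Y\ge1$ by (1), and (2) follows because $\theta\le1$.

If $g$ is the majority, then $k=3$ and $\theta=\log_43$. Both $x$ and $y$ lie in the polyhedron of nonnegative triples whose pairwise sums are at least 1. Its vertices are $(\frac12,\frac12,\frac12)$ and the permutations of $(1,1,0)$. The sum in (2) is nondecreasing and concave in each of $x$ and $y$ separately, so it is enough to check pairs of vertices. Two fractional vertices give $3\cdot4^{-\theta}=1$. A fractional and an integral vertex give $2\cdot2^{-\theta}\ge1$. Two integral vertices share a coordinate equal to 1.

*Suppose $k\ge4$.* Then $\beta<0.21$ and $\theta<2/3$. We use induction on the number of pairs, noting that (1) cannot hold with no pairs. Some $c=\sqrt{x_iy_i}$ is at least $1/k$, since otherwise $I=\{i:x_i\le y_i\}$ violates (1). If $c\ge1$ we are done. Otherwise assume, by symmetry, that $x_i\le c<1$.

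The other pairs satisfy (1) once their $x$-values are divided by $1-x_i$. So the sum in (2) is at least $c^{1+\beta}+(1-c)^{2/3}$. If $c\le1/2$, the first term is at least $ck^{-\beta}=3c/4$, and the second is at least $1-3c/4$ by concavity. If $c>1/2$, the first term is at least $1-1.21(1-c)$, and the second is at least $2^{1/3}(1-c)$. In both cases the sum is at least 1. •

## 3 The Local Learning Framework

The learner is given $T$ and two oracles. INSTANCE returns a random assignment from an unknown distribution $P$, and MEMBER returns $F(x)$ for a given $x$.

**Definition 4** *An algorithm **learns tree-structured bias with radius** $\rho(n)$ if, for every tree $T$ with $n$ leaves and fan-in at most $k$, every $F$ obeying $T$, every $P$, and all given $\epsilon,\delta\in(0,1)$,*

*(i) each call to MEMBER is within Hamming distance $\rho(n)$ of an assignment previously returned by INSTANCE, and*

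*(ii) with probability at least $1-\delta$, it outputs a circuit $H$ with $\Pr_{x\sim P}[H(x)\ne F(x)]\le\epsilon$.*

Polynomial time means time polynomial in $n$, $1/\epsilon$ and $1/\delta$. Radius 0 is learning from labeled examples, and radius $n$ places no restriction on queries. Unlike Tadepalli's definition, this one does not require $H$ to obey $T$.

We use one fact about Learn-Tree. Given $T$, a set $S$ of assignments, and an unrestricted membership oracle for a function obeying $T$, it returns a function that obeys $T$ and agrees with the oracle on $S$. It does so in time polynomial in $n$ and $|S|$ (Tadepalli, 1993, Theorem 4 and the proof of Theorem 5).

An *$s$-junta* is a boolean function of $\nu$ variables that depends on at most $s$ of them. Learning juntas from uniform examples is a well-known problem whose hardness has been proposed as a basis for cryptography (Blum et al., 1993), (Blum, 2003). The algorithms of (Mossel et al., 2004) and (Valiant, 2015) take time $\nu^{\Theta(s)}$. We need only that the exponent cannot stay bounded.

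**Assumption 5** *There is no constant $c$ such that, for every fixed $s$, some randomized algorithm identifies any $s$-junta from uniformly distributed labeled examples, with probability $2/3$, in time $O(\nu^c)$. Here the algorithm and the hidden constant may depend on $s$.*

## 4 The Learning Algorithm

The algorithm cuts the tree at two scales. By exchanging a few *fine* pieces between a positive and a negative example, it reaches a point where the label changes. Theorem 3 bounds the number of pieces needed. Such a point makes the value of a *coarse* piece observable. A coarse piece is small enough that Learn-Tree can be run inside it without exceeding the radius. There are also few enough coarse pieces that their values can be combined by a truth table.

We first define the pieces. Let $V$ be a set of nodes containing the root. The *$V$-children* of $v\in V$ are the highest nodes of $V$ strictly below $v$. We call $V$ a **skeleton** if each of its nodes is one of the following:

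- an *end*, which has no $V$-child;
- a *link*, which has exactly one $V$-child;
- a *fork*, an internal node all of whose children in $T$ belong to $V$.

The **cell** of an end $v$ is $L(v)$. The cell of a link $v$ with $V$-child $w$ is $L(v)\setminus L(w)$. The cells partition the leaves.

An end $v$ has one **feature**, the function $A_v$. A link $v$ with $V$-child $w$ has two features, $A_v^{w\leftarrow0}$ and $A_v^{w\leftarrow1}$, which give the value of $v$ when $w$ is forced to 0 and to 1. Each feature depends only on the corresponding cell. The values of all the features determine $F$.

**Lemma 6** *Given a set $X$ of nodes and a number $1\le K\le n$, one can find in polynomial time a skeleton that contains $X$, has $O(|X|+K)$ nodes, and has cells of at most $kn/K$ leaves.*

**Proof:** Visit the nodes bottom-up. Mark a node if at least $n/K$ of its leaves are unclaimed, and let it claim them. At most $K$ nodes are marked, each claims at most $kn/K$ leaves, and fewer than $n/K$ leaves remain at the end.

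Let $V$ consist of the marked nodes, the root and $X$. Close $V$ under lowest common ancestors, which at most doubles its size. Then add all children of each node that has two or more $V$-children. Because of the closure, a newly added child has at most one $V$-child, so the result is a skeleton. Adding nodes only subdivides the groups of leaves formed above. •

Let $\beta=\beta_k$ if $k\le3$. For larger $k$, let $\beta$ be any fixed rational in $(0,\beta_k]$. The algorithm has an integer parameter $R\ge2$ with $R^{1+\beta}\le n$. Lemma 6 provides

- a coarse skeleton $V_1$ with $O(R^\beta)$ nodes and cells of at most $kn/R^\beta$ leaves, and
- a fine skeleton $V_2\supseteq V_1$ with $O(R^{1+\beta})$ nodes and cells of at most $kn/R^{1+\beta}$ leaves.

Put $r=\lceil|V_2|^{1/(1+\beta)}\rceil=O(R)$ and $t=2(2k+3)|V_1|=O(R^\beta)$.

Given a sample $S$, let $U$ be the set of assignments $p+q_Z$, where $p,q\in S$ and $Z$ is a union of at most $r$ fine cells. A **patch** is a set of at most $kn/R^\beta$ leaves of the form $L(v)$ or $L(v)\setminus L(w)$, where $v,w\in V_2$ and $w$ is strictly below $v$. A **probe** on a patch $C$ is a function
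$$x\mapsto F(u+u'_{C'}+x_C),$$
where $u,u'\in U$ and $C'$ is a patch.

For example, let $F$ be OR-OF-ANDS, let the fine cells be the single leaves, and let the coarse cells be the two conjunctions. From the examples 0000 and 1111, the assignments 1000 and 1100 are formed, and their labels differ. With $u=u'=1000$ and $C=\{B_1,B_2\}$, the probe is the hidden attribute $B_1\wedge B_2$. The second patch $C'$ is needed only for links, where it controls the value entering from below.

Every probe is a restriction of $F$, so it obeys $T$. There are at most six different probes on a given patch $L(v)\setminus L(w)$: the two constants, the functions $A_v^{w\leftarrow0}$ and $A_v^{w\leftarrow1}$, and their negations. On a patch $L(v)$ there are at most four.

> Procedure **Learn-Nearby** $(S,T,R)$
>
> ; Observe the pieces of the tree
>
> 1. Construct $V_1$, $V_2$ and $U$.
> 2. Use MEMBER to label $S$ and to evaluate every probe on every example in $S$.
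> 3. For each patch, keep one probe for each vector of values obtained on $S$.
>
> ; Select the probes that explain the labels
>
> 4. By exhaustive search, find at most $t$ kept probes $\phi_1,\phi_2,\ldots$ such that any two examples with different labels differ on some $\phi_i$.
>
> ; Learn the probes and combine them
>
> 5. For each $i$, run Learn-Tree on $S$ with $\phi_i$ as its oracle, obtaining $G_i$.
> 6. For each $x\in S$, set $g(G_1(x),G_2(x),\ldots):=F(x)$. Set the other entries of the table $g$ to 0.
> 7. Output $g(G_1,G_2,\ldots)$.

Table 1: Learning with local queries

**Theorem 7** *Step 4 of Learn-Nearby always succeeds, and the output agrees with $F$ on $S$.*

**Proof:** The second claim follows from the first, since $G_i$ agrees with $\phi_i$ on $S$. For the first claim we construct an intermediate skeleton $V$, which is used only in the analysis.

Start with $V=V_1$. Consider a link of $V_1$ with $V_1$-child $w$. List the nodes of $V_2$ on the path from $w$ up to this link as $w=w_0,w_1,\dots,w_l$. For each $\sigma\in\{0,1\}$, let $i(\sigma)$ be the largest $i$ such that $A_{w_i}^{w\leftarrow\sigma}$ is constant on $U$. The index 0 always qualifies. If $i(\sigma)<l$, add $w_{i(\sigma)}$ and $w_{i(\sigma)+1}$ to $V$. If the latter is a fork of $V_2$, add all its children as well. Do this for every link of $V_1$.

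The nodes added off the paths are ends of $V$. A node $w_j\in V$ with $j\ge1$ is a fork of $V$ if all its children were added, and a link otherwise. The ends and forks of $V_1$ keep their types. Hence $V$ is a skeleton, $V_1\subseteq V\subseteq V_2$, and $|V|\le(2k+3)|V_1|$. It has at most $t$ features, and its cells are patches.

Call a feature of $V$ *available* if it or its negation is a probe. An available feature is represented on $S$, up to negation, by a kept probe. So it suffices to show that any $p,q\in S$ with $F(p)\ne F(q)$ differ on an available feature.

Call a cell of $V$ *idle* if $p$ and $q$ agree on all its features. Introduce a variable $y_D$ for each fine cell $D$ that is not contained in an idle cell. Let $G(y)$ be the value of $F$ on the assignment that copies $q$ on the cells with $y_D=1$ and copies $p$ elsewhere. Then $G$ is a $k$-formula. Indeed, a fork of $V_2$ keeps its gate, an end becomes a function of at most one variable, and a link becomes a function of its $V_2$-child and at most one variable.

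Replacing $p$ by $q$ on a whole idle cell never affects $F$. Consequently, flipping in $\mathbf 0$ the variables of a union $Z$ of cells gives the value $F(p+q_Z)$, and flipping them in $\mathbf 1$ gives $F(q+p_Z)$. In particular, $G(\mathbf 0)\ne G(\mathbf 1)$.

The robustness of $G$ is at most $r$. After exchanging $p$ and $q$ if necessary, there is therefore a union $Z$ of at most $r$ of these fine cells with $F(p+q_Z)\ne F(p)$. Take a minimal such $Z$, choose a fine cell $D\subseteq Z$, and put
$$u=p+q_{Z\setminus D},\qquad u^+=p+q_Z .$$
Both belong to $U$, and $F(u)\ne F(u^+)$.

Let $v$ be the node of $V$ whose cell $C$ contains $D$. This cell is not idle. Since $u$ and $u^+$ agree outside $L(v)$, there is a bit $e$ such that
$$F(x)=A_v(x)\oplus e\quad\text{whenever $x$ agrees with $u$ outside } L(v). \tag{3}$$

*Case 1: $v$ is an end.* By (3), the probe $F(u+x_C)$ is $A_v\oplus e$. So the only feature of $v$ is available. It separates $p$ from $q$ because $C$ is not idle.

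*Case 2: $v$ is a link and $C=D$.* By (3), the probe $F(u+x_C)$ is a feature of $v$ or its negation. Its values at $p$ and $q$ are $F(u)$ and $F(u^+)$, which differ.

*Case 3: $v$ is a link and $C\ne D$.* On one of the paths considered above, $v=w_j$, and its $V$-child is $w_h$ for some $h<j$. Let $\sigma=A_w(u)=A_w(u^+)$ and $i=i(\sigma)$. Each of $w_j,\dots,w_l$ takes different values under $u$ and $u^+$, so $i<j$. Thus $w_i$ and $w_{i+1}$ belong to $V$, which forces $i\le h$.

If $i=h$, then $v=w_{i+1}$. It is not a fork of $V_2$, for it would then be a fork of $V$. So it is a link of $V_2$ with $V_2$-child $w_h$, and $C$ is a single fine cell. This contradicts $C\ne D$.

Hence $i<h$, and $A_{w_h}^{w\leftarrow\sigma}$ is not constant on $U$. For either bit $\tau$, choose $u'\in U$ on which it equals $\tau$. The set $C'=L(w_h)\setminus L(w)$ lies in a coarse cell, so it is a patch. By (3),
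$$F(u+u'_{C'}+x_C)=A_v^{w_h\leftarrow\tau}(x)\oplus e .$$
So both features of $v$ are available. One of them separates $p$ from $q$, because $C$ is not idle. •

**Theorem 8** *With a random sample of size*
$$m=\left\lceil\frac1\epsilon\Big((tn2^k+2^t)\ln2+\ln\frac1\delta\Big)\right\rceil,$$
*Learn-Nearby learns tree-structured bias with radius $O(n/R^\beta)$ in time $R^{O(R)}\,\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$. In particular, radius $O\big(n(\log\log n/\log n)^\beta\big)$ is achievable in polynomial time.*

**Proof:** Every query, including those made for Learn-Tree, is an example or has the form $u+u'_{C'}+x_C$. It differs from an example on at most $r$ fine cells and two patches. Its distance from that example is at most
$$rkn/R^{1+\beta}+2kn/R^\beta=O(n/R^\beta).$$

At most $2^{n2^k}$ functions obey $T$. So the output belongs to a class of at most $2^{tn2^k+2^t}$ functions, fixed before the sample is drawn. A function with error greater than $\epsilon$ agrees with $F$ on $S$ with probability at most $e^{-\epsilon m}$. By Theorem 7 and a union bound, the failure probability is at most $\delta$.

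There are $O(|V_2|^2)$ patches, and $|U|\le m^2(|V_2|+1)^r=m^2R^{O(R)}$. Step 3 keeps $O(|V_2|^2)$ probes, so Step 4 examines $R^{O(t)}$ sets. Since $t=O(R)$, the time bound follows. For the last claim, take $R=\lfloor\log n/\log\log n\rfloor$ when $n$ is large, and use Learn-Tree itself for bounded $n$. •

For $k\ge4$, choosing $\beta>\beta_k-\gamma$ gives the radius $O(n/(\log n)^{\beta_k-\gamma})$ stated in the abstract.

## 5 Lower Bounds

The hard targets take a robust vote among many blocks of leaves. Each block depends on only a few of its leaves, at secret positions. A learner that does not know these positions must change much of a block to have a good chance of affecting it, and must affect many blocks to change the vote.

In this section, fix a $k$-formula with robustness $R_0\ge2$, and let $\beta$ now be defined by writing its number of variables as $R_0^{1+\beta}$. For $k=2$ we use OR-OF-ANDS and for $k=3$ the majority, so that $R_0=2$ and $\beta=\beta_k$. For larger $k$, $\beta$ can be made arbitrarily close to $\beta_k$. We may assume that the formula maps $\mathbf 0$ to 0, and that gates with fewer than two inputs have been absorbed into their neighbors.

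For any power $R$ of $R_0$, composing this formula with itself gives a formula $\mathrm{Vote}_R$ with $N=R^{1+\beta}$ inputs. By induction on the number of compositions, $\mathrm{Vote}_R$ outputs $a$ whenever fewer than $R$ of its inputs differ from $a$.

**Lemma 9** *Let $\pi_1,\dots,\pi_N$ be independent and uniform in a set of size $\nu$. Let $\lambda>0$, and let $D_1,\dots,D_N$ be fixed subsets with $\sum_b|D_b|\le\nu\lambda/6$. The probability that $\pi_b\in D_b$ for at least $\lambda$ indices $b$ is at most $2^{-\lambda}$.*

**Proof:** Put $j=\lceil\lambda\rceil$. A union bound over sets of $j$ indices gives at most $(\sum_b|D_b|/\nu)^j/j!\le(e\lambda/6j)^j\le2^{-\lambda}$. •

Both proofs below use a **nearest-example run** of the learner. In such a run, each query is answered with the label of the nearest example drawn so far, with ties broken by order of arrival. If the learner exceeds a prescribed limit on time, queries or distance, the run stops and outputs the constant 0. Provided the real run respects these limits, the two runs coincide whenever all the answers given are correct.

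Learn-Tree verifies a distinguishing assignment for a non-root node $v$ by querying two assignments that agree outside $L(v)$ and have different labels. Call these a *distinguishing pair*.

**Theorem 10** *Let $k\in\{2,3\}$ and $Q\ge1$, and let $R$ be the least power of 2 with $R\ge\log(10Q)$. On any complete $k$-ary tree with $n\ge R^{1+\beta_k}$ leaves, there are a distribution $P$ and a random target with the following property. Any algorithm that makes at most $Q$ queries with radius $n/(6R^{\beta_k})$ queries a distinguishing pair with probability at most $1/10$, regardless of its running time and number of examples.*

**Proof:** Place $\mathrm{Vote}_R$ at the top of the tree. Below each of its $N$ inputs is a block of $\nu=n/N$ leaves. Let block $b$ output a uniformly chosen leaf $\pi_b$, independently of the other blocks. Let $P$ be uniform on $\{\mathbf 0,\mathbf 1\}$.

The nearest-example run is independent of the $\pi_b$. For a query in this run, let $D_b$ be the set of leaves of block $b$ on which it differs from the nearest example. Then $\sum_b|D_b|\le\nu R/6$. The answer is correct unless $\pi_b\in D_b$ for at least $R$ blocks. By Lemma 9, all answers are correct with probability at least $1-Q2^{-R}\ge9/10$.

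In that event, any two queries with different labels differ on at least $2n/3$ leaves. No proper subtree has that many leaves. •

Theorem 10 limits a method of learning, but its distribution is trivial to learn. To obtain a hard problem, we put a junta in each block. Copying one example of the junta into all the blocks would not work, since the learner could recognize the copies of a variable and flip them together at little cost. Instead, the blocks receive independent examples with a common label, and each block shifts its variables by a secret amount. We show that a learner that aims its queries at the relevant positions reveals a relevant variable. So does a learner that succeeds without aiming at them.

**Theorem 11** *Suppose Assumption 5 holds. Then, even for $\epsilon=\delta=1/10$:*

*(i) For $k\in\{2,3\}$, no polynomial-time algorithm learns tree-structured bias with radius $o(n/(\log n)^{\beta_k})$, even on complete $k$-ary trees.*

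*(ii) For every $k\ge2$ and $\gamma>0$, no polynomial-time algorithm learns tree-structured bias with radius $O(n/(\log n)^{\beta_k+\gamma})$.*

**Proof:** In case (ii), choose the voting formula so that $\beta<\beta_k+\gamma$. In either case, suppose that a learner $\mathcal M$ has radius $\rho(n)=o(n/(\log n)^\beta)$ and runs in time $n^c$. Fix $s\ge1$. We show how to find a relevant variable of any nonconstant $s$-junta $f$ on $\nu$ variables, in polynomial time with an exponent independent of $s$. By adding random dummy variables, we may assume that $\nu$ is a power of $k$ and is large in terms of $s$.

*The tree.* Let $R$ be the least power of $R_0$ with $R\ge s(2c+1)\log\nu$. At the top is the tree of $\mathrm{Vote}_R$, and each of its $N$ inputs is the root of a block. A block begins with a complete $k$-ary tree of depth $2s$. Each of its $\ell=k^{2s}$ bottom nodes is the root of a complete $k$-ary tree with $\nu$ leaves, called a *row*. Positions in a row are numbered modulo $\nu$. For $k\le3$ the whole tree is complete.

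We have $n=R^{1+\beta}\ell\nu\le\nu^2$ for large $\nu$, so $\mathcal M$ makes at most $\nu^{2c}$ queries. Put
$$\rho^*=\frac{\nu R}{6s}=\frac{n}{6s\ell R^\beta}.$$
For fixed $s$ this is $\Theta(n/(\log n)^\beta)$. Hence $\rho(n)\le\rho^*$ for large $\nu$.

*The experiments.* For $0\le j\le\nu$, experiment $E_j$ first chooses independent uniform shifts $\pi_1,\dots,\pi_N$ modulo $\nu$. It generates each example by choosing a uniform label $a$ and then doing the following independently for each block $b$.

1. Draw $x$ uniformly from $f^{-1}(a)$, by rejection from the labeled examples of $f$.
2. Replace $x_1,\dots,x_j$ with fresh uniform bits.
3. For each $i$, write $x_i$ at position $i+\pi_b$ of every row of block $b$.

The experiment performs a nearest-example run of $\mathcal M$, with time limit $n^c$ and distance limit $\rho^*$. For an answered query, let $D_b$ be the set of positions at which it differs from its nearest example in some row of block $b$. Then $\sum_b|D_b|\le\rho^*$. The experiment records the following events.

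- $\mathit{Right}$: the output of the run predicts the label of one further example.
- $\mathit{Hit}_i$, for $1\le i\le\nu$: some answered query has $i+\pi_b\in D_b$ for at least $R/s$ blocks $b$.

All of this requires only uniform labeled examples of $f$. Step 1 takes at most $2^s$ draws in expectation.

*The last experiment.* In $E_\nu$, each block holds copies of a uniform string that is independent of the label and the shifts. Hence $\Pr[\mathit{Right}]=1/2$, and the whole run is independent of the shifts. Lemma 9 with $\lambda=R/s$ gives
$$\Pr[\mathit{Hit}_i]\le\nu^{2c}\,2^{-R/s}\le1/\nu .$$
Let $J$ be the set of relevant variables of $f$. For $\nu\ge10s$,
$$\Pr[\mathit{Right}]+\sum_{i\in J}\Pr[\mathit{Hit}_i]\le0.6\qquad\text{in }E_\nu. \tag{4}$$

*The first experiment.* Expanding on one variable at a time gives a formula for $f$ of fan-in 2 and depth at most $2s$, in which variables may repeat. Place this formula at the top of each block, letting surplus gates copy one child. Each occurrence of a variable $i$ reads its own row, whose gates select position $i+\pi_b$. Together with $\mathrm{Vote}_R$, this defines a target $F_\pi$ that obeys the tree.

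Given the shifts, the examples of $E_0$ are independent, identically distributed, and labeled by $F_\pi$. With correct answers to its queries, $\mathcal M$ would therefore predict a further example with probability at least $(1-\epsilon)(1-\delta)=0.81$.

Suppose that no $\mathit{Hit}_i$ with $i\in J$ occurs. Then each query changes a relevant position in fewer than $s\cdot R/s=R$ blocks. The remaining blocks output the label of the nearest example, and so does the vote. All answers are then correct. It follows that
$$\Pr[\mathit{Right}]+\sum_{i\in J}\Pr[\mathit{Hit}_i]\ge0.81\qquad\text{in }E_0. \tag{5}$$

*Finding a relevant variable.* By (4) and (5), the probability of some recorded event differs by at least $0.21/(s+1)\ge1/(10s)$ between $E_0$ and $E_\nu$. For some $j$, it therefore differs by at least $1/(10s\nu)$ between $E_{j-1}$ and $E_j$.

On the other hand, suppose $j\notin J$. In a uniform element of $f^{-1}(a)$, the bit $x_j$ is already uniform and independent of the other bits. So $E_{j-1}$ and $E_j$ have exactly the same distribution.

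Run each experiment $O(s^2\nu^2\log\nu)$ times. By Hoeffding's inequality, with probability at least $1-1/\nu$, this estimates the probabilities of all recorded events in all experiments to within $1/(50s\nu)$. Output any $j$ for which the estimates of some event in $E_{j-1}$ and $E_j$ differ by more than $1/(20s\nu)$. When the estimates are accurate, such a $j$ exists and belongs to $J$.

*Learning the junta.* The rest is the standard reduction (Mossel et al., 2004). Keep a set of known relevant variables. For each setting of these variables, obtain uniform examples of the restricted function by filtering the examples of $f$ and replacing the known variables with fresh bits. Test by sampling whether the restriction is constant. This is possible because a nonconstant $s$-junta takes each value with probability at least $2^{-s}$.

If all the restrictions are constant, we have the truth table of $f$. Otherwise, apply the procedure above to a nonconstant restriction to obtain a new relevant variable. At most $s$ applications are needed, so for large $\nu$ the total failure probability can be kept below $1/10$.

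The expected time is $O(\nu^{c'})$, where the hidden constant depends on $s$ but $c'$ does not. Stopping at ten times this bound leaves a success probability above $2/3$. Since $s$ was arbitrary, this contradicts Assumption 5. •

## 6 Discussion and Related Work

Tree-structured bias was studied further in (Tadepalli and Russell, 1998). Read-once formulas with gates of constant fan-in can be learned from membership and equivalence queries even when the tree is unknown (Bshouty et al., 1995). These works place no bound on the distance between queries and examples. We know of no earlier distribution-free polynomial-time algorithm for this class with radius $o(n)$.

Local queries were introduced in (Awasthi et al., 2013), whose algorithms use logarithmic radius under smoothness or independence assumptions on the distribution. The closest work to Theorem 11 is (Bary-Weisberg et al., 2020). It shows that radius $n^{0.99}$ does not help in distribution-free learning of classes such as DNF formulas and automata. The idea of writing examples redundantly, so that the answers to nearby queries can be predicted, comes from these papers. Decoding repeated bits by a fixed read-once formula cannot reach our bound: on a binary tree, Theorem 3 limits it to radius $\sqrt n$. The secret positions are what carry the argument further.

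A weaker bound follows from the cryptographic assumptions that Tadepalli used. Let $F_0$ obey a tree with $n_0$ leaves. In the construction of Theorem 10, replace each leaf by a copy of this tree computing $F_0$, and write each example of $F_0$ into all the copies. A query at distance $\rho$ changes at most $\rho$ copies. So the nearest-example run is again correct with probability $9/10$ if $\rho\le\nu R/6$. Here $n=R^{1+\beta}\nu n_0$ and $R=O(\log n)$, so the condition holds for $\rho=n^{1-\gamma}$ when $\nu$ is a large enough polynomial in $n_0$. Learning with radius $n^{1-\gamma}$ is therefore as hard as learning from examples alone, which is cryptographically hard (Pitt and Warmuth, 1990), (Kearns and Valiant, 1989). This argument loses the factor $n_0$ in the radius. Theorem 11 loses only a factor depending on $s$, which is why it determines the exponent of $\log n$.

The AND/OR case of Theorem 3 is the length-width inequality of (Moore and Shannon, 1956), who also used self-composition to increase reliability. The robustness of iterated majority is familiar from quorum systems (Kumar, 1991). Lemma 6 is a standard kind of tree partition, as in (Frederickson, 1985), and the sample bound in Theorem 8 is the argument of (Blumer et al., 1987).

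## 7 Conclusions and Future Work

With a known tree of constant fan-in and unrestricted hypotheses, a polynomial-time learner needs to alter only a vanishing fraction of the attributes of an example. Under Assumption 5, however, this fraction can shrink only as a power of $\log n$, and the critical power is $\beta_k$. For binary trees, the extremal formula is the OR-OF-ANDS function with which Learn-Tree was first illustrated.

Several questions remain. For $k=2$ and $k=3$, our bounds differ by a factor of $(\log\log n)^{\beta_k}$. For $k\ge4$, we have not found a closed form for $\beta_k$. We also do not know whether Theorem 8 can be achieved with a hypothesis that obeys the tree, or whether the exponent in Theorem 11 follows from the hardness of learning boolean formulas alone. Finally, our hard distributions are not uniform, and much smaller radii may suffice for smooth distributions.

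## References

Awasthi, P., Feldman, V., and Kanade, V., Learning Using Local Membership Queries, In Proceedings of the Conference on Learning Theory, 2013. arXiv:1211.0996.

Bary-Weisberg, G., Daniely, A., and Shalev-Shwartz, S., Distribution Free Learning with Local Queries, In Proceedings of the Conference on Algorithmic Learning Theory, 2020. arXiv:1603.03714.

Baum, E. and Lang, K., Query Learning Can Work Poorly When a Human Oracle Is Used, In Proceedings of the International Joint Conference on Neural Networks, 1992.

Blum, A., Open Problem: Learning a Function of $r$ Relevant Variables, In Proceedings of the Conference on Learning Theory, 2003.

Blum, A., Furst, M., Kearns, M., and Lipton, R., Cryptographic Primitives Based on Hard Learning Problems, In Proceedings of CRYPTO, 1993.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K., Occam's Razor, *Information Processing Letters*, 24, 1987.

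Bshouty, N., Hancock, T., and Hellerstein, L., Learning Boolean Read-Once Formulas over Generalized Bases, *Journal of Computer and System Sciences*, 50, 1995.

Frederickson, G., Data Structures for On-Line Updating of Minimum Spanning Trees, with Applications, *SIAM Journal on Computing*, 14, 1985.

Kearns, M. and Valiant, L. G., Cryptographic Limitations on Learning Boolean Formulae and Finite Automata, In Proceedings of the ACM Symposium on Theory of Computing, 1989.

Kumar, A., Hierarchical Quorum Consensus: A New Algorithm for Managing Replicated Data, *IEEE Transactions on Computers*, 40, 1991.

Moore, E. F. and Shannon, C. E., Reliable Circuits Using Less Reliable Relays, *Journal of the Franklin Institute*, 262, 1956.

Mossel, E., O'Donnell, R., and Servedio, R., Learning Functions of $k$ Relevant Variables, *Journal of Computer and System Sciences*, 69, 2004.

Pitt, L. and Warmuth, M. K., Prediction-Preserving Reducibility, *Journal of Computer and System Sciences*, 41, 1990.

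Russell, S., *The Use of Knowledge in Analogy and Induction*, Morgan Kaufmann, 1989.

Tadepalli, P., Learning from Queries and Examples with Tree-structured Bias, In Proceedings of the Tenth International Conference on Machine Learning, 1993.

Tadepalli, P. and Russell, S., Learning from Examples and Membership Queries with Structured Determinations, *Machine Learning*, 32, 1998.

Valiant, G., Finding Correlations in Subquadratic Time, with Applications to Learning Parities and the Closest Pair Problem, *Journal of the ACM*, 62, 2015.
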